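\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tP}{\tilde P}
\newcommand{\tE}{\tilde E}
\newcommand{\hP}{\hat P}
\newcommand{\hE}{\hat E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kingman-Type Delay Bounds for Multiclass FIFO\\ with Independent Renewal Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kingman's exponential bound is the basic tail estimate for single-class FIFO. Jiang and Misra gave a multiclass version whose proof covers Poisson classes, and Ciucu and Poloczek extended the martingale method to renewal classes. The prefactor from that method, however, is infinite for long-tailed interarrival times and can be exponential in $N(1-\rho)$, for $N$ classes at load $\rho$. We address both limitations for independent stationary renewal classes with light-tailed service times. First, the exponential bound holds with a finite prefactor for all interarrival laws with finite mean. With finite variances, it holds with prefactor one after an explicit shift that depends only on the interarrival laws. Second, under uniform moment and variance conditions, for $\rho$ above a threshold independent of $N$, we bound the tail from both sides at all levels. Up to logarithmic factors, the logarithm of the prefactor is $O(\eps+\eps^2)$, where $\eps^2=N(1-\rho)^2$. A multiclass $D/M/1$ example shows that the scale $N(1-\rho)^2$ cannot be improved.
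\end{abstract}

\section{Introduction}\label{sec-1}

In a multiclass FIFO queue, several streams of customers share one server in order of arrival, and each stream has its own arrival pattern and service requirement. A link that carries periodic sensor reports together with bursty data flows is a typical case. The basic stochastic model is multiclass $GI/GI/1$, also written $\Sigma GI/GI/1$, in which the $N$ classes are independent renewal processes. Their superposition is in general not renewal, so Kingman's bound \cite{Kingman} does not apply to it.

Jiang and Misra \cite[Theorem 2]{JM} obtained an exponential bound for this system by an argument that needs independent increments of the input. Ciucu and Poloczek \cite{CP}, whose work is the closest to ours, constructed martingales for non-Poisson renewal classes and derived bounds for Weibull and Erlang classes, among others. Later refinements expand the overshoot in a series, for $GI/G/1$, alternating renewal and Markov fluid queues \cite{CMR}, or tighten a given state-conditioned bound by iteration \cite{Fan}. On the asymptotic side, the decay rate $\theta^*$ of the tail is known from large deviations theory \cite{Whitt93,GW}. It is also known that $e^{-\theta^*\tau}$ can be a poor approximation when there are many sources \cite{CLW}. Newell \cite{Newell} and Whitt \cite{Whitt85} identified $N(1-\rho)^2$, where $\rho$ is the load, as the quantity that decides whether the usual heavy-traffic limit applies. We know of no earlier tail bound for general renewal classes that has the rate $\theta^*$ and a prefactor on this scale.

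This paper proves such a bound. Throughout, the classes are independent and stationary, and service times are light-tailed. Let $X_n$ be an interarrival time of class $n$, and let $W_k$ and $D_k$ be the steady-state waiting time and delay of class $k$. Theorem~\ref{th-1} holds at every load $\rho<1$. It gives a finite prefactor for all interarrival laws with finite mean, and for finite variances it gives
\[
P\Big\{D_k>\tau+\frac32\max_n\frac{E[X_n^2]}{E[X_n]}\Big\}\le e^{-\theta^*\tau}.
\]
Theorem~\ref{th-2} assumes uniform moment bounds, a variance bounded away from zero, and a load above a threshold that does not depend on $N$. If the arrival rates are comparable, it gives, with $\eps=(1-\rho)\sqrt N$,
\[
\sup_{\tau\ge0}\Big|\log\frac{P\{W_k>\tau\}}{e^{-\theta^*\tau}}\Big|\le C\big(\eps^2+\eps\log(e+1/\eps)\big).
\]
So $e^{-\theta^*\tau}$ is within a constant factor of the whole tail when $N(1-\rho)^2$ is bounded, and its relative error vanishes when $N(1-\rho)^2\to0$. For identical $D/M$ classes in heavy traffic, both conditions are also necessary.

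Section~\ref{sec-2} explains where the existing bounds fall short. Section~\ref{sec-3} contains the two theorems, and Section~\ref{sec-4} gives examples, including the tightness result. The remaining proofs are in the Appendix.

\section{Difficulties}\label{sec-2}

Let $Y_n$ be a service time of class $n$, let $\lambda_n=1/E[X_n]$, and let $M_n(\theta)=E[e^{\theta Y_n}]$. We measure traffic in units of service time, so class-dependent service rates are absorbed in $Y_n$.

\subsection{Jiang and Misra's Bound}

The bound of \cite[Theorem 2]{JM} is $P\{W\ge\tau\}\le e^{-\theta\tau}$ for every $\theta>0$ with $E[e^{\theta(A(1)-1)}]\le1$, where $A(1)$ is the work arriving in one unit of time. Its supermartingale uses independent increments, which for renewal classes means Poisson arrivals. The restriction matters. Take two periodic classes with period $1$, service time $1/4$ and independent uniform phases. Then $A(1)=1/2$ and every $\theta$ qualifies, yet a customer has to wait with probability $1/4$.

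For renewal classes the exponent is defined as follows \cite{Whitt93,CP}. Let $\gamma_n(\theta)$ be the unique solution of
\begin{equation}\label{gamma}
M_n(\theta)\,E[e^{-\gamma_n(\theta)X_n}]=1,
\end{equation}
with $\gamma_n(\theta)=\infty$ if $M_n(\theta)=\infty$, and put
\[
\Gamma(\theta)=\sum_n\gamma_n(\theta),\qquad \theta^*=\sup\{\theta>0:\Gamma(\theta)\le\theta\}.
\]
We omit the argument $\theta$ when it is fixed.

\subsection{The Martingale Bound}

For renewal classes, the martingale carries one correction factor per class \cite{CP}. In our notation this factor is
\[
h_n(a)=M_n\,E[e^{-\gamma_n(X_n-a)}\mid X_n>a],
\]
where $a$ is the time since the last point of the class. Its stationary mean is $H_n=\lambda_n(M_n-1)/\gamma_n$. The values of $a$ at the moment the martingale is stopped are unknown, and the standard step is to replace $h_n$ by $\underline h_n=\inf\{h_n(a):a\ge0,\ P\{X_n>a\}>0\}$. For $\Gamma(\theta)\le\theta$ this yields
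\begin{equation}\label{mart}
P\{W_k>\tau\}\le\frac{\prod_{n\ne k}H_n}{\prod_n\underline h_n}\,e^{-\theta\tau}.
\end{equation}
There are two problems.
\begin{itemize}
\item If some $X_n$ is long-tailed, e.g.\ Pareto or lognormal, then $h_n(a)\to0$ as $a\to\infty$, and (\ref{mart}) says nothing.
\item All classes are placed in their worst state at once. For $N$ identical $D/M$ classes, the prefactor is at least $e^{(N-1)(1-\rho)}$ (Section~\ref{sec-43}). At $N=10^4$ and $\rho=0.99$ it exceeds $e^{99}$, although $N(1-\rho)^2=1$.
\end{itemize}
An overshoot factor of the kind introduced by Ross \cite{Ross} can be included in (\ref{mart}). It concerns a single service time and removes neither problem. What is needed is information on the state of the classes at the stopping time, and Lemmas~\ref{lm-res} and~\ref{lm-transport} provide it.

\section{Main Results}\label{sec-3}

\subsection{System Model and Notation}\label{sec-31}

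A work-conserving FIFO server with an unlimited buffer serves $N\ge1$ classes. Class $n$ arrives as a time-stationary renewal process with $X_n>0$ a.s.\ and $E[X_n]<\infty$. Its service times are i.i.d., with $E[Y_n]>0$ and $M_n(\theta)<\infty$ for some $\theta>0$. All arrival processes and service sequences are independent. Put $\rho_n=\lambda_nE[Y_n]$ and assume $\rho=\sum_n\rho_n<1$. Since $\Gamma'(0+)=\rho$, we have $\theta^*>0$. If $\theta^*<\infty$, monotone convergence gives $\Gamma(\theta^*)\le\theta^*$.

Fix a class $k$, put the origin at the arrival of a steady-state class $k$ customer, and reverse time. Each class is again a two-sided renewal process whose points are marked by service times. Class $k$ has a point at $0$, and the other classes are stationary. We write $P$ for this law. Let $A_n(t)$ be the class $n$ work in $(0,t]$, or minus the work in $(t,0]$ if $t<0$. For a level $\tau\ge0$, set
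\[
S(t)=\sum_nA_n(t)-t,\qquad T=\inf\{t\ge0:S(t)>\tau\}.
\]
The waiting time is $W_k=\sup_{t\ge0}S(t)$, so $\{W_k>\tau\}=\{T<\infty\}$. The delay is $D_k=W_k+Y_k$, with $Y_k$ independent of $W_k$.

Our upper bounds also hold for each individual class $k$ customer of a queue that starts empty and is fed by these stationary processes. Indeed, the past seen by such a customer is distributed as the configuration above with some points deleted.

Let $B_n(t)$ be the distance from $t$ to the last class $n$ point at or before $t$. Let $R_n(t)$ be the distance to the first one after $t$, and let $L_n=B_n(0)+R_n(0)$. For $n\ne k$, $L_n$ has the law $\lambda_nx\,P\{X_n\in dx\}$, and $R_n(0)/L_n$ is uniform on $(0,1)$ and independent of $L_n$. For class $k$, $B_k(0)=0$ and $L_k$ has the law of $X_k$.

The points in $(0,\infty)$ are a.s.\ distinct. List them in increasing order, and attach to each the pair $(Y,X)$ formed by its mark and the gap to the next point of its class. Let $\mathcal F_j$ be generated by all $B_n(0)$ and $R_n(0)$ and by the first $j$ pairs. Given $\mathcal F_j$, the position and class $n$ of the next point are known, and its pair has the law of $(Y_n,X_n)$. The product of the factors $e^{\theta Y-\gamma_nX}$ over the points in $(0,t]$ is
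\begin{equation}\label{Z}
Z(t)=\exp\Big\{\theta\sum_nA_n(t)-\sum_n\gamma_n\big(t+R_n(t)-R_n(0)\big)\Big\}.
\end{equation}
By (\ref{gamma}), $Z$ sampled at the successive points is an $(\mathcal F_j)$-martingale. When $T$ is finite it is one of the points, and its index is a stopping time.

\subsection{Delay Bounds for Arbitrary Renewal Classes}

We first bound the residual times at $T$, conditionally on the rare event $\{T<\infty\}$. Let $U_n$ be the renewal measure of $X_n$, including its atom at $0$, and write $U_n(z)=U_n[0,z]$.

\begin{lemma}\label{lm-res}
If $P\{T<\infty\}>0$, then for every $n$ and $r\ge0$,
\begin{equation}\label{res}
P\{R_n(T)>r\mid T<\infty\}\le q_n(r)\equiv\int_{[0,\infty)}P\{X_n>z+r\}\,U_n(dz).
\end{equation}
Moreover, $q_n(r)\to0$ as $r\to\infty$, and
\begin{equation}\label{resmom}
E[R_n(T)\mid T<\infty]\le b_n\equiv\frac32\,\frac{E[X_n^2]}{E[X_n]},\qquad
E[R_n(T)^2\mid T<\infty]\le\frac43\,\frac{E[X_n^3]}{E[X_n]}.
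\end{equation}
\end{lemma}

These bounds do not involve $\tau$, the service times or the other classes. They are an analogue, for the random time $T$, of Lorden's inequality \cite{Lorden}. The proof, in Appendix~\ref{app-1}, deletes the future points of one class. A related leave-one-out device was used by Hong \cite{Hong} for mean queue lengths in multiserver queues.

\begin{theorem}\label{th-1}
For the system of Section~\ref{sec-31}, let $\theta>0$ satisfy $\Gamma(\theta)\le\theta$. Then $K=\sup_{\tau\ge0}e^{\theta\tau}P\{W_k>\tau\}$ is finite, and
\begin{equation}\label{K}
K\le\prod_{n\ne k}H_n\;\prod_n\min\Big\{\frac1{\underline h_n},\ \frac{e^{\gamma_nb_n}}{M_n}\Big\}.
\end{equation}
If $E[X_n^2]<\infty$ for all $n$, then for all $\tau>0$,
\begin{equation}\label{shift}
P\{D_k>\tau+\max_nb_n\}\le e^{-\theta^*\tau}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $P\{T<\infty\}>0$. Optional stopping gives $E[Z(T)1_{\{T<\infty\}}\mid\mathcal F_0]\le1$. Multiply this by $\prod_nM_ne^{-\gamma_nR_n(0)}$, whose mean is $\prod_{n\ne k}H_n$, and take expectations. Since $\theta\sum_nA_n(T)-\Gamma(\theta)T\ge\theta S(T)>\theta\tau$, we get
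\begin{equation}\label{stop}
e^{\theta\tau}P\{T<\infty\}\;E\Big[\prod_nM_ne^{-\gamma_nR_n(T)}\,\Big|\,T<\infty\Big]\le\prod_{n\ne k}H_n.
\end{equation}
Choose $r$ with $\sum_nq_n(r)\le1/2$. By Lemma~\ref{lm-res}, the conditional mean in (\ref{stop}) is at least $e^{-\theta r}/2$, whatever $\tau$ is. Hence $K<\infty$.

Now condition on the marked points in $(-\infty,T]$. This information involves the gaps running at $T$ only through the fact that they exceed the ages $B_n(T)$. The $R_n(T)$ are therefore conditionally independent, and $M_ne^{-\gamma_nR_n(T)}$ has conditional mean $h_n(B_n(T))$. By Jensen's inequality, the conditional mean in (\ref{stop}) is at least
\[
\exp\Big\{\sum_nE[\log h_n(B_n(T))\mid T<\infty]\Big\}.
\]
The $n$th term of the sum is at least $\log\underline h_n$. By the conditional Jensen inequality and (\ref{resmom}), it is also at least $\log M_n-\gamma_nb_n$. This proves (\ref{K}).

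Let $b=\max_nb_n<\infty$. For $n\neq k$ we have $H_n=M_nE[e^{-\gamma_nR_n(0)}]\le M_n$, so (\ref{K}) gives $K\le e^{\theta b}/M_k$. By (\ref{gamma}) and Jensen's inequality, $M_k\le e^{\gamma_kE[X_k]}\le e^{\theta b}$. Thus $P\{W_k>x\}\le e^{\theta(b-x)}/M_k$ holds for all real $x$, including negative ones. Put $x=\tau+b-Y_k$, average over $Y_k$, and let $\theta\uparrow\theta^*$ to obtain (\ref{shift}).
\end{proof}

The prefactor (\ref{K}) is never larger than that of (\ref{mart}), and it is finite whenever the interarrival times have finite variances. It can still be exponential in $N(1-\rho)$, which is the problem treated next.

\subsection{Two-Sided Bounds for Many Classes}\label{sec-33}

Choose the unit of time so that $\sum_n\lambda_n=1$. Assume that, for some $\Lambda\ge1$ and all $n$,
\begin{equation}\label{cond}
E[(\lambda_nX_n)^3]\le\Lambda,\qquad E[e^{Y_n/\Lambda}]\le2,\qquad
\sigma^2\equiv\sum_m\lambda_m\mathrm{Var}(Y_m-\rho_mX_m)\ge1/\Lambda.
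\end{equation}
The classes may all be different, and interarrival times may be deterministic or have polynomial tails. Put
\[
\eps=(1-\rho)\sqrt N,\qquad \chi=\frac{\max_n\lambda_n}{\min_n\lambda_n},\qquad \ell=\log\chi+\log(e+1/\eps).
\]
From here on, $c$ and $C$ are positive constants that depend only on $\Lambda$ and may change from line to line. The constants implied by $O(\cdot)$ and $\asymp$ also depend only on $\Lambda$.

We use the classical exponential change of measure (e.g.\ \cite{Asmussen}) with $\theta=\theta^*$. In the \emph{tilted} system, the law of $(Y_n,X_n)$ is reweighted by $e^{\theta Y_n-\gamma_nX_n}$, which keeps the two variables independent. Denote the arrival rates and loads of this system by $\tilde\lambda_n$, $\tilde\rho_n$ and $\tilde\rho$. Write $\tP$ for its law with a class $k$ point at $0$, and $\hP$ for its law with all classes time-stationary. The next three lemmas are proved in the Appendix.

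\begin{lemma}\label{lm-par}
Under (\ref{cond}), there is $\rho_0=\rho_0(\Lambda)<1$ such that the following holds for $\rho_0\le\rho<1$. The number $\theta=\theta^*$ satisfies $\Gamma(\theta)=\theta$ and $\theta=2(1-\rho)\sigma^{-2}(1+O(1-\rho))$. Moreover, $\theta\asymp\tilde\rho-1\asymp1-\rho$, and for all $n$,
\[
\tilde\lambda_n\asymp\lambda_n,\quad\gamma_n\le C\theta\lambda_n,\quad\log M_n\le C\theta,\quad
\tE[(\lambda_nX_n)^3]\le C,\quad\tE[e^{Y_n/(2\Lambda)}]\le2.
\]
\end{lemma}

Since $\tilde\rho>1$, $T$ is finite $\tP$-a.s. The main step is to compare the system seen at $T$ with the stationary system seen during one short interval, uniformly in $\tau$. Let $t_i$, $i\in\mathbb Z$, be the class $k$ points, with $t_0=0$, and set
\[
\Delta=\frac1{\max_n\lambda_n}\le N,\qquad G=\sum_{i\in\mathbb Z}\Big(1+\frac{|S(t_i)|}{\sqrt N}\Big)^{-2}\ge1.
\]

\begin{lemma}\label{lm-transport}
Under (\ref{cond}) and $\rho_0\le\rho<1$, we have $\tE[G]\le e^{C\ell}$. If $\varphi(t)$ is a fixed nonnegative measurable function of the marked configuration seen from $t$, then for all $\tau\ge0$,
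\begin{equation}\label{transport}
\tE\Big[\frac{\varphi(T)}G\Big]\le C\chi(1+\eps)^2\,\hE\Big[\sup_{0<t\le\Delta}\varphi(t)^2\Big]^{1/2}.
\end{equation}
\end{lemma}

To control the supremum we use a standard estimate for monotone processes from empirical process theory \cite{vdVW}.

\begin{lemma}\label{lm-max}
Let $g_1,\dots,g_N$ be independent, integrable, nonnegative, nondecreasing and right-continuous processes on $[0,\Delta]$. Put $F^2=\sum_ng_n(\Delta)^2$ and $V=\sup_t|\sum_n(g_n(t)-E[g_n(t)])|$. Then $E[V^4]\le CE[F^4]$ and $E[e^{uV}]\le CE[e^{Cu^2F^2}]$ for all $u>0$, with an absolute constant $C$.
\end{lemma}

\begin{theorem}\label{th-2}
For the system of Section~\ref{sec-31} with $\sum_n\lambda_n=1$, assume (\ref{cond}) and $\rho_0(\Lambda)\le\rho<1$. Then for every class $k$ and every $\tau\ge0$,
\begin{equation}\label{main}
e^{-C(\eps^2+\eps\ell)}\,e^{-\theta^*\tau}\;\le\;P\{W_k>\tau\}\;\le\;e^{C(\eps^2+\eps\sqrt\ell)}\,e^{-\theta^*\tau},
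\end{equation}
where $C$ depends only on $\Lambda$.
\end{theorem}

\begin{proof}
Let $\theta=\theta^*$, so that $N\theta^2\asymp\eps^2$. Let $p=3+\sqrt\ell/\eps$. Since $\ell\ge1$,
\begin{equation}\label{p}
\eps+p\eps^2+\ell/p\le3(\eps^2+\eps\sqrt\ell).
\end{equation}

\emph{Step 1: the likelihood ratio.} Put $\zeta_n=E[e^{-\gamma_nL_n}]$. On $\mathcal F_0$, the density of $\tP$ with respect to $P$ is $\prod_ne^{-\gamma_nL_n}/\zeta_n$, and the later pairs contribute the factor (\ref{Z}). As $\Gamma(\theta)=\theta$, on $\{T<\infty\}$ and the $\sigma$-field stopped at $T$ we have
\[
\frac{dP}{d\tP}=e^{-\theta S(T)}\prod_n\zeta_n\,e^{\gamma_n(B_n(0)+R_n(T))}.
\]
We truncate and center the terms in the exponent. Let $f_n(t)=\min\{\gamma_nR_n(t),1/p\}$ and $\bar f_n=\hE[f_n(0)]$, and define
\begin{align*}
Q(t)&=\sum_n\big(f_n(t)-\bar f_n\big),\qquad
Q_0=\sum_{n\ne k}\big(\min\{\gamma_nB_n(0),1/p\}-\bar f_n\big),\\
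\Xi&=\sum_n\big[(\gamma_nB_n(0)-1/p)^++(\gamma_nR_n(T)-1/p)^+\big],\\
\kappa&=\log\zeta_k+\bar f_k+\sum_{n\ne k}(\log\zeta_n+2\bar f_n).
\end{align*}
Then
\begin{equation}\label{LR}
\frac{dP}{d\tP}=\exp\{-\theta S(T)+\kappa+Q_0+Q(T)+\Xi\}.
\end{equation}

\emph{Step 2: the first-order terms in $\kappa$ cancel.} By Lemma~\ref{lm-par},
\begin{equation}\label{second}
\hE[(\gamma_nR_n(0))^2]=\gamma_n^2\tilde\lambda_n\tE[X_n^3]/3\le C\theta^2.
\end{equation}
Since $(x-1/p)^+\le px^2$, it follows that $|\bar f_n-\gamma_n\hE[R_n(0)]|\le Cp\theta^2$.

For $n\ne k$, let $\psi(u)=\log E[e^{-uL_n}]$. Then $-\psi'(\gamma_n)=\tE[L_n]=2\hE[R_n(0)]$. Reweighting by the decreasing function $e^{-uL_n}$ cannot increase the second moment, so $0\le\psi''\le E[L_n^2]=\lambda_nE[X_n^3]$. Hence
\[
\big|\log\zeta_n+2\gamma_n\hE[R_n(0)]\big|=|\psi(\gamma_n)-\gamma_n\psi'(\gamma_n)|\le\gamma_n^2E[L_n^2]\le C\theta^2.
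\]
For class $k$, $|\log\zeta_k|=\log M_k\le C\theta$ and $\bar f_k\le C\theta$. Altogether,
\begin{equation}\label{kappa}
|\kappa|\le C(\eps+p\eps^2).
\end{equation}

\emph{Step 3: the excess $\Xi$.} Let $n\ne k$. Increasing $L_n$, with $R_n(0)/L_n$, the later gaps, the marks and the other classes held fixed, delays all positive points of class $n$. So $P\{T<\infty\mid L_n\}$ is nonincreasing in $L_n$, and
\[
E[B_n(0)^2\mid T<\infty]\le E[L_n^2\mid T<\infty]\le E[L_n^2].
\]
Together with (\ref{resmom}) and $(x-1/p)^+\le px^2$, this gives
\begin{equation}\label{Xi}
E[\Xi\mid T<\infty]\le Cp\sum_n\gamma_n^2\lambda_nE[X_n^3]\le Cp\eps^2.
\end{equation}

\emph{Step 4: the centered terms.} Under $\tP$, the summands of $pQ_0$ are independent, centered and bounded by $1$ in absolute value. By (\ref{second}) their variances are at most $Cp^2\theta^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{Q0}
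\tE[e^{pQ_0}]\le e^{Cp^2\eps^2}.
\end{equation}
Next apply Lemma~\ref{lm-max} under $\hP$ to $g_n(t)=f_n(t)+\gamma_nt$. These processes are nondecreasing, and $\sum_n(g_n(t)-\hE[g_n(t)])=Q(t)$. As $\gamma_n\Delta\le C\theta$, we have $F^2\le2\sum_nf_n(\Delta)^2+C\eps^2$. The variables $p^2f_n(\Delta)^2$ are independent, lie in $[0,1]$, and have means at most $Cp^2\theta^2$. Therefore
\[
\hE\Big[\sup_{0\le t\le\Delta}e^{2p|Q(t)|}\Big]\le Ce^{Cp^2\eps^2},
\]
and Lemma~\ref{lm-transport} gives
\begin{equation}\label{QT}
\tE[e^{p|Q(T)|}/G]\le e^{C(p^2\eps^2+\ell)}.
\end{equation}

\emph{Step 5: the upper bound.} Use Jensen's inequality with (\ref{Xi}), then (\ref{LR}), and then H\"older's inequality, which applies because $p\ge3$:
\begin{align*}
e^{-Cp\eps^2}P\{T<\infty\}&\le E[e^{-\Xi};\,T<\infty]\le e^{-\theta\tau+\kappa}\,\tE[e^{Q_0+Q(T)}]\\
&\le e^{-\theta\tau+\kappa}\Big(\tE[e^{pQ_0}]\;\tE[e^{pQ(T)}/G]\;\tE[G]\Big)^{1/p}.
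\end{align*}
By (\ref{kappa}), (\ref{Q0}), (\ref{QT}) and $\tE[G]\le e^{C\ell}$, the logarithm of $e^{\theta\tau}P\{T<\infty\}$ is at most $C(\eps+p\eps^2+\ell/p)$. Now use (\ref{p}).

\emph{Step 6: the lower bound.} Let $J=S(T)-S(T-)$, so that $S(T)\le\tau+J$. Since $\Xi\ge0$ and $\tE[Q_0]=0$, (\ref{LR}) and Jensen's inequality give
\begin{equation}\label{low}
\log\big(e^{\theta\tau}P\{T<\infty\}\big)\ge\kappa-\tE|Q(T)|-\theta\tE[J].
\end{equation}
For any $\varphi\ge1$, Jensen's inequality also gives
\[
\tE[\log\varphi(T)]\le\log\tE[\varphi(T)/G]+\log\tE[G].
\]
Taking $\varphi=e^{p|Q|}$ and using (\ref{QT}), we get $\tE|Q(T)|\le C(p\eps^2+\ell/p)$.

Next take $\varphi(t)=\exp\{(S(t)-S(t-))/(4\Lambda)\}$. Bounding the supremum by a sum over points,
\[
\hE\Big[\sup_{0<t\le\Delta}\varphi(t)^2\Big]\le1+2\Delta\sum_n\tilde\lambda_n\le CN.
\]
Lemma~\ref{lm-transport} and $\eps\le\sqrt N$ then give $\tE[J]\le C(\ell+\log N)$, so $\theta\tE[J]\le C\eps\ell$. Inserting these estimates and (\ref{kappa}) in (\ref{low}), and using (\ref{p}), completes the proof.
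\end{proof}

We have not evaluated the constant $C$, so for numerical work the explicit statement is Theorem~\ref{th-1}. We also do not know whether the factors $\ell$ and $\sqrt\ell$ can be removed. The term $\eps^2$ in the upper bound cannot, as Section~\ref{sec-43} shows.

\begin{corollary}\label{cor-ht}
Consider a sequence of systems that satisfy (\ref{cond}) with one $\Lambda$ and have $\eps\ell\to0$. For bounded $\chi$, the latter condition is $N(1-\rho)^2\to0$. Then
\[
\max_k\,\sup_{\tau\ge0}\big|e^{\theta^*\tau}P\{W_k>\tau\}-1\big|\to0.
\]
\end{corollary}

This is immediate from (\ref{main}), because $\eps\ell\to0$ forces $\eps\to0$ and $\rho\to1$.

\section{Examples}\label{sec-4}

We consider Poisson, Pareto and periodic arrivals in turn.

\subsection{Multiclass $M/GI/1$}

For Poisson classes, $\gamma_n=\lambda_n(M_n-1)$, $h_n\equiv1$ and $H_n=1$. Then $\Gamma(\theta)=\log E[e^{\theta A(1)}]$, and Theorem~\ref{th-1} gives $P\{W_k>\tau\}\le e^{-\theta^*\tau}$ with the exponent of \cite[Theorem 2]{JM}. That bound is thus recovered with no loss.

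\subsection{Multiclass Pareto$/GI/1$}

Let $P\{X_n>x\}=(1+x/s_n)^{-\alpha_n}$ with $\alpha_n>1$. Here $\underline h_n=0$, so (\ref{mart}) cannot be used, while Theorem~\ref{th-1} gives a finite prefactor at the rate $\theta^*$. If all $\alpha_n>2$, then $E[X_n^2]/E[X_n]=2s_n/(\alpha_n-2)$, and (\ref{shift}) becomes
\[
P\Big\{D_k>\tau+\max_n\frac{3s_n}{\alpha_n-2}\Big\}\le e^{-\theta^*\tau}.
\]
If all $\alpha_n\ge\alpha>3$, the first condition in (\ref{cond}) holds with a constant that depends only on $\alpha$.

\subsection{Multiclass $D/M/1$}\label{sec-43}

Let each of the $N$ classes have period $N$ and exponential service times of mean $\rho\ge3/4$. Then $\chi=1$, $\sigma^2=\rho^2$, and (\ref{cond}) holds with $\Lambda=2$. At $\theta=\theta^*$ we have $M_n=1/(1-\rho\theta)=e^\theta$. Thus $\rho=(1-e^{-\theta})/\theta\ge1-\theta/2$, and
\[
\underline h_n=1,\qquad H_n=(e^\theta-1)/\theta\ge e^{\theta/2}\ge e^{1-\rho}.
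\]
So the prefactor of (\ref{mart}) is at least $e^{(N-1)(1-\rho)}$. The best possible prefactor is
\[
K^*=\sup_{\tau\ge0}e^{\theta^*\tau}P\{W_k>\tau\}.
\]

\begin{proposition}\label{pr-tight}
For this family, the following hold.
\begin{itemize}
\item[(a)] For $\rho\ge\max\{3/4,\rho_0(2)\}$, $\log\max\{K^*,1\}\ge c\eps^2-C$ with absolute constants.
\item[(b)] If $\rho\to1$ and $\eps\to\eps_0\in(0,\infty)$, then $\liminf K^*>1$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app-5}. Combined with Theorem~\ref{th-2}, the proposition describes every sequence in this family with $\rho\to1$:
\begin{itemize}
\item $K^*\to1$ if and only if $N(1-\rho)^2\to0$.
\item $K^*$ stays bounded if and only if $N(1-\rho)^2$ does.
\item If $N(1-\rho)^2\to\infty$, then $\log K^*\asymp N(1-\rho)^2$.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lm-res}}\label{app-1}

Condition on all classes other than $n$. Until (\ref{res}) is proved, $P$ denotes this conditional law. Let $s_0=0$, and let $s_1<s_2<\cdots$ be the positive points of class $n$. For $i\ge0$, let $S^{(i)}$ be $S$ with the class $n$ points after $s_i$ deleted, and put
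\[
v_i=\inf\{v\ge0:S^{(i)}(s_i+v)>\tau\}\in[0,\infty].
\]
Both $v_i$ and the event $\{T\ge s_i\}$ are determined by the marked class $n$ points in $(0,s_i]$. We have $S\ge S^{(i)}$, with equality before $s_{i+1}$. Hence $T\le s_i+v_i$, and
\[
\{s_i\le T<s_{i+1},\ R_n(T)>r\}=\{T\ge s_i,\ s_{i+1}-s_i>v_i+r\}.
\]
Let $i_0=0$ if $n=k$, and $i_0=1$ otherwise. For $i\ge i_0$, the gap $s_{i+1}-s_i$ is a copy of $X_n$ independent of the past. For $n\ne k$, $v_0$ is a constant and $P\{s_1>v_0+r\}=\lambda_n\int_{v_0}^\infty P\{X_n>z+r\}\,dz$. Summing over $i$ gives
\begin{equation}\label{rep}
P\{T<\infty,\ R_n(T)>r\}=\int_{[0,\infty)}P\{X_n>z+r\}\,\mu(dz),
\end{equation}
where
\[
\mu[0,z]=\sum_{i\ge i_0}P\{T\ge s_i,\ v_i\le z\}+1_{\{n\ne k\}}\lambda_n(z-v_0)^+.
\]
We claim that $\mu[0,z]\le U_n(z)P\{T<\infty\}$ for all $z\ge0$.

Suppose first that $n=k$ or $z\le v_0$, so that only the sum is present. Let $\iota$ be the first $i\ge i_0$ with $T\ge s_i$ and $v_i\le z$. This is a stopping time, and $T\le s_\iota+z<\infty$ on $\{\iota<\infty\}$. Every index counted in the sum therefore has $s_i\in[s_\iota,s_\iota+z]$. The expected number of such indices is at most $U_n(z)P\{\iota<\infty\}\le U_n(z)P\{T<\infty\}$.

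Suppose next that $n\ne k$ and $z>v_0$. Then $T\le v_0<\infty$ surely, so the sum is at most $\sum_{i\ge1}P\{s_i\le v_0\}=\lambda_nv_0$. Thus $\mu[0,z]\le\lambda_nz\le U_n(z)$, where the last step is Wald's identity. The claim follows.

The integrand in (\ref{rep}) is nonnegative and nonincreasing, so the claim bounds (\ref{rep}) by $q_n(r)P\{T<\infty\}$. Averaging over the other classes proves (\ref{res}).

Since $U_n$ grows at most linearly, $q_n(0)\le E[U_n(X_n)]<\infty$, and $q_n(r)\to0$ by dominated convergence. Lorden's inequality \cite{Lorden} states that $U_n(x)\le\lambda_nx+\lambda_n^2E[X_n^2]$. Therefore
\begin{align*}
\int_0^\infty q_n(r)\,dr&=E\int_0^{X_n}U_n(x)\,dx\le\tfrac32\lambda_nE[X_n^2],\\
\int_0^\infty2rq_n(r)\,dr&=E\int_0^{X_n}2(X_n-x)U_n(x)\,dx\le\tfrac13\lambda_nE[X_n^3]+\lambda_n^2E[X_n^2]^2.
\end{align*}
With $E[X_n^2]^2\le E[X_n]E[X_n^3]$, this gives (\ref{resmom}).\qed

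\section{Proof of Lemma \ref{lm-par}}

Let $\xi=\lambda_nX_n$, so that $E[\xi]=1$ and $E[\xi^2]\le\Lambda$. Let $0\le s\le1/(2\Lambda^2)$. By convexity, $\log M_n(s)\le\Lambda s\log2$. For $g=2\Lambda s\le1/\Lambda$,
\[
\log E[e^{-g\xi}]\le-g+\Lambda g^2/2\le-\Lambda s.
\]
By (\ref{gamma}), it follows that $\gamma_n(s)\le2\Lambda s\lambda_n$.

Let $E_s$ denote expectation after reweighting by $e^{sY_n-\gamma_n(s)X_n}$. Since $1\le M_n(s)\le2$, we have $E_s[\xi^3]\le2\Lambda$ and $E_s[e^{Y_n/(2\Lambda)}]\le2$. Also,
\[
|e^{sY_n-\gamma_n(s)X_n}-1|\le Cs(Y_n+\xi)e^{sY_n}.
\]
So, by (\ref{cond}), the reweighting changes each moment of $(Y_n,\xi)$ of order at most two by $O(s)$. In particular, $E_s[\xi]\in[1/2,2]$ for $s\le s_0$, where $s_0>0$ depends only on $\Lambda$. Differentiating (\ref{gamma}) twice gives, for $0<s\le s_0$,
\[
\gamma_n'(s)=\frac{E_s[Y_n]}{E_s[X_n]},\qquad
\gamma_n''(s)=\frac{E_s[(Y_n-\gamma_n'(s)X_n)^2]}{E_s[X_n]}=\lambda_n\big(\mathrm{Var}(Y_n-\rho_nX_n)+O(s)\big).
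\]
Hence $\Gamma(0)=0$, $\Gamma'(0+)=\rho$ and $\Gamma''(s)=\sigma^2+O(s)$, where $1/\Lambda\le\sigma^2\le C$. After reducing $s_0$, we have $\Gamma''\asymp1$ on $(0,s_0]$.

If $1-\rho$ is small enough in terms of $\Lambda$, then $\Gamma(s)-s$ changes sign at a unique $\theta\in(0,s_0)$, with $\theta\asymp1-\rho$ and $\theta=2(1-\rho)\sigma^{-2}(1+O(1-\rho))$. Each $\gamma_n$ is convex on $[0,\infty)$, because its epigraph $\{(s,\gamma):E[e^{sY_n-\gamma X_n}]\le1\}$ is convex. So $\theta=\theta^*$. Finally,
\[
\tilde\rho-1=\Gamma'(\theta)-\frac{\Gamma(\theta)}\theta=\frac1\theta\int_0^\theta s\,\Gamma''(s)\,ds\asymp\theta.
\]
The other assertions are the estimates above at $s=\theta$.\qed

\section{Proof of Lemma \ref{lm-transport}}

By Lemma~\ref{lm-par} and the Paley--Zygmund inequality, $\tP\{\lambda_nX_n>c\}\ge c$. The number $\nu_n(t)$ of class $n$ points in $(0,t]$ is therefore dominated by a sum of $\lfloor\lambda_nt/c\rfloor+1$ geometric variables with parameter $c$. So, under both $\tP$ and $\hP$,
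\begin{equation}\label{count}
\|\nu_n(t)\|_4+\|A_n(t)\|_4\le C(1+\lambda_nt).
\end{equation}

\emph{Proof of (\ref{transport}).} Work under $\hP$, and let $\omega=\sup_{s,t\in[0,\Delta]}|S(t)-S(s)|$. Then
\[
\omega\le(\tilde\rho-1)\Delta+2\sup_{0\le t\le\Delta}\Big|\sum_n(A_n(t)-\tilde\rho_nt)\Big|.
\]
The first term is at most $C\eps\sqrt N$, because $\Delta\le N$. By Lemma~\ref{lm-max} with $g_n=A_n$ and by (\ref{count}), the second has fourth moment at most $CN^2$. Thus
\begin{equation}\label{osc}
\hE[(1+\omega/\sqrt N)^4]\le C(1+\eps)^4.
\end{equation}
For a class $k$ point $s$, put
\[
T_s=\inf\{t\ge s:S(t)-S(s)>\tau\},\qquad G_s=\sum_{s'}\Big(1+\frac{|S(s')-S(s)|}{\sqrt N}\Big)^{-2},
\]
where $s'$ runs over all class $k$ points. Let $I=\{s:T_s\in(0,\Delta]\}$. For $s\in I$ we have $S(T_s-)\le S(s)+\tau<S(T_s)$. So $S(s)+\tau$ lies between the infimum and the supremum of $S$ on $[0,\Delta]$.

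This has two consequences. The set $I$ is finite, since $S(s)\to-\infty$ as $s\to-\infty$. Also, $|S(s)-S(s')|\le\omega$ for all $s,s'\in I$. Hence $G_s\ge|I|(1+\omega/\sqrt N)^{-2}$ for $s\in I$, and
\begin{equation}\label{path}
\sum_{s\in I}\frac{\varphi(T_s)}{G_s}\le(1+\omega/\sqrt N)^2\sup_{0<t\le\Delta}\varphi(t).
\end{equation}
The law $\tP$ is the Palm version of $\hP$ with respect to class $k$. By the Campbell--Mecke formula \cite{BB}, the $\hP$-mean of the left side of (\ref{path}) equals
\[
\tilde\lambda_k\int_{\mathbb R}\tE\Big[1_{\{s+T\in(0,\Delta]\}}\frac{\varphi(T)}G\Big]ds=\tilde\lambda_k\Delta\,\tE\Big[\frac{\varphi(T)}G\Big].
\]
Since $\tilde\lambda_k\Delta\ge c/\chi$, the Cauchy--Schwarz inequality and (\ref{osc}) give (\ref{transport}).

\emph{Proof of the bound on $\tE[G]$.} Work under $\tP$, and put $\eta=1-\rho$ and $w=1/\lambda_k\ge1$. By invariance under shifts to class $k$ points, the terms $i$ and $-i$ of $G$ have the same law. Fix $i\ge1$ and write
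\[
S(t_i)=(\tilde\rho-1)t_i+\mathcal M_i+\mathcal R_i,\qquad \mathcal R_i=\sum_n\tilde\rho_n\big(R_n(t_i)-R_n(0)\big).
\]
Here $\mathcal M_i$ is the sum of $Y-\tilde\rho_nX$ over the pairs attached to the points in $(0,t_i]$, with $n$ the class of the point. Lemma~\ref{lm-par} gives $\tilde\rho_n\le C\lambda_n$.

We use Rosenthal's inequality for martingale differences $d_j$ \cite{Burkholder}:
\[
E\Big|\sum_jd_j\Big|^3\le CE\Big[\Big(\sum_jE[d_j^2\mid\mathcal F_{j-1}]\Big)^{3/2}\Big]+C\sum_jE|d_j|^3.
\]
Applied to the i.i.d.\ centered gaps of class $k$, it gives $\tP\{t_i<ciw\}\le Ci^{-3/2}$.

The sum $\mathcal M_i$ is an $(\mathcal F_j)$-martingale stopped after $\sum_n\nu_n(t_i)$ steps, and its increments have conditional third absolute moments at most $C$. We have $\nu_k(t_i)=i$ and $\|t_i\|_2\le Ciw$, and $t_i$ is independent of the other classes. So (\ref{count}) gives $\|\sum_n\nu_n(t_i)\|_2\le C(N+iw)$, and therefore
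\[
\tE|\mathcal M_i|^3\le C(N+iw)^{3/2}.
\]
The vectors $(R_n(t_i))_n$ and $(R_n(0))_n$ have the same law, with independent coordinates and $\tE[R_n(0)^2]\le C/\lambda_n^2$. Hence $\tE[\mathcal R_i^2]\le CN$.

Since $\tilde\rho-1\ge c\eta$, Markov's inequality now yields
\[
\tP\{S(t_i)<c\eta wi\}\le C\Big(i^{-3/2}+\frac{(N+iw)^{3/2}}{(\eta wi)^3}+\frac N{(\eta wi)^2}\Big).
\]
Outside this event the $i$th term of $G$ is at most $CN/(\eta wi)^2$, and it is always at most $1$. Using $y^3\le y^2$ when $y=\sqrt N/(\eta wi)\le1$, we find that its mean is at most
\[
C\min\Big\{1,\ i^{-3/2}+(\eta^2wi)^{-3/2}+\frac N{(\eta wi)^2}\Big\}.
\]
Sum over $i$ and use $1/w\le\chi/N$:
\[
\tE[G]\le C\Big(1+\frac1{\eta^2w}+\frac{\sqrt N}{\eta w}\Big)\le C\chi(1+\eps^{-2})\le e^{C\ell}.
\]
This completes the proof.\qed

\section{Proof of Lemma \ref{lm-max}}

Let $\delta_n$ be independent random signs, independent of the $g_n$, and let $V'=\sup_t|\sum_n\delta_ng_n(t)|$. Symmetrization \cite[Section 2.3]{vdVW} gives $E[\Psi(V)]\le E[\Psi(2V')]$ for convex nondecreasing $\Psi$.

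Condition on the $g_n$, and put $m(t)=\sum_ng_n(\Delta)g_n(t)\in[0,F^2]$. For $s\le t$, monotonicity gives
\[
\sum_n(g_n(t)-g_n(s))^2\le m(t)-m(s).
\]
So the set $\{(g_n(t))_n:0\le t\le\Delta\}\cup\{0\}\subset\mathbb R^N$ has diameter at most $F$ and is covered by $2+F^2/r^2$ Euclidean balls of radius $r$. The process $x\mapsto\sum_n\delta_nx_n$ has sub-Gaussian increments in this metric. Dudley's entropy bound \cite[Section 2.2]{vdVW} then shows that the conditional sub-Gaussian norm of $V'$ is at most
\[
C\int_0^F\sqrt{\log(2+F^2/r^2)}\,dr\le CF.
\]
Thus the conditional means of $(V')^4$ and $e^{2uV'}$ are at most $CF^4$ and $Ce^{Cu^2F^2}$. Taking expectations proves both assertions.\qed

\section{Proof of Proposition \ref{pr-tight}}\label{app-5}

(a) Let $\theta=\theta^*$, $K=\max\{K^*,1\}$ and $S=S(N/2)$. Since $S\le W_k$, we have $P\{S>x\}\le Ke^{-\theta x}$ for all real $x$. Integration by parts gives, for $u<v$,
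\begin{equation}\label{window}
E[e^{\theta S};\,u<S\le v]\le K(1+\theta(v-u)).
\end{equation}
Class $k$ has no point in $(0,N/2]$. Each other class has one point there with probability $1/2$, and none otherwise. Since $M_n=e^\theta$ and $\theta\asymp1-\rho$,
\[
E[e^{\theta S}]=\Big(\frac{1+e^\theta}2\Big)^{N-1}e^{-\theta N/2}=e^{-\theta/2}\cosh^{N-1}(\theta/2)\ge e^{c\eps^2-C}.
\]
After reweighting by $e^{\theta S}/E[e^{\theta S}]$, the contributions of the classes are still independent. Each is zero or exponential with mean $\rho e^\theta\le C$, so $S$ has variance at most $CN$. By Chebyshev's inequality, some interval $(u,v]$ of length $C\sqrt N$ carries half of the reweighted mass. Then (\ref{window}) gives $K\ge e^{c\eps^2-C}/(2+C\eps)$, and (a) follows after adjusting the constants.

(b) Here $N\to\infty$, and $\theta^*\sqrt N\to2\eps_0$ by Lemma~\ref{lm-par}. For $n\ne k$, the number of class $n$ points in $(0,Nt]$ is $\lfloor t\rfloor+1_{\{R_n(0)/N\le t-\lfloor t\rfloor\}}$, where the $R_n(0)/N$ are i.i.d.\ uniform. By the multivariate central limit theorem, the finite-dimensional distributions of $S(Nt)/\sqrt N$ converge to those of $\beta(t)+\beta^\circ(t)$. Here $\beta$ is a Brownian motion with drift $-\eps_0$ and unit variance, and $\beta^\circ$ is an independent Brownian bridge extended with period $1$. This is a Gaussian limit of the kind found in \cite{Whitt85}.

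Apply Fatou's lemma to maxima over finite sets of times containing $0$, and let these sets increase to a dense set. This gives
\[
\liminf\frac{E[W_k]}{\sqrt N}\ge E\Big[\sup_{t\ge0}(\beta(t)+\beta^\circ(t))\Big].
\]
Let $t^*$ be the maximizer of $\beta$. Then $E[\beta(t^*)]=1/(2\eps_0)$, and $E[\beta^\circ(t^*)]=0$ by independence. Given $\beta$, the increment $\beta^\circ(t^*+1/2)-\beta^\circ(t^*)$ is normal with variance $1/4$. So, with positive probability, $\beta+\beta^\circ$ is strictly larger at $t^*+1/2$ than at $t^*$. The mean of the supremum is therefore strictly greater than $1/(2\eps_0)$. Since $K^*\ge\theta^*E[W_k]$, we obtain $\liminf K^*>1$.\qed

\end{document}
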